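# On the Limits of Penalized Robust Deviance Criteria under Gross Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Künsch (1996) select a regression model by minimizing a weighted Huber deviance plus a penalty, and they mention a bounded loss as a remedy for its low breakdown point. We determine how much can be gained by the best choice of loss, weights and penalty. The setting has $p$ independent standard normal predictors, standard normal errors, all $2^p$ submodels as candidates, and a fraction $\varepsilon$ of arbitrary outliers. The loss is a fixed, continuous, nondecreasing function of the absolute residual and may depend on the predictors in any way. The penalty is non-random, and the sample size tends to infinity before $p$ does.

At any fixed signal-to-noise ratio, the largest contamination under which such a criterion can be consistent is $p^{-1/3+o(1)}$. For $\varepsilon=p^{-1/\theta}$ with $1\le m<\theta<m+1$, $m$ an integer, the required size of the non-zero coefficients is $\varepsilon^mp^{(m-1)/2}$, up to logarithmic factors. For fixed $\varepsilon<1/2$ it is superpolynomial: its logarithm is asymptotic to $(\log p)^2/\{2\log((1-\varepsilon)/\varepsilon)\}$. An explicit bounded loss attains these bounds. By contrast, a trimmed criterion needs only a signal that does not depend on $p$.

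**Key words and phrases:** model selection, robust regression, breakdown point, gross error model, bounded loss, signal-to-noise ratio, lower bound.

## 1 Introduction

A robust selection criterion has two tasks which pull in opposite directions. It must refuse a variable whose only use is to accommodate outliers, and it must accept a variable whose coefficient is clearly different from zero. Qian and Künsch (1996) formulate both demands and study criteria of the form

$$\min_b\sum_{i=1}^n\rho\Big\{\frac{w(x_i)}{\sigma}(y_i-x_{\alpha i}^tb)\Big\}+C(n,\alpha). \tag{1.1}$$

Here $\alpha$ is the candidate model, $\rho$ is Huber's function, and the same weights $w$ and scale $\sigma$ serve for every $\alpha$. The robust AIC of Ronchetti (1985) and the Huber version of Machado's (1993) robust BIC are special cases. For fixed $w$ and $\sigma$, Qian and Künsch prove strong consistency when the regression model holds. They also show that the selected model eventually stops changing when one response is sent to infinity.

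Their section 5 points to the low breakdown point for large $p$ and names two possible remedies. The first is a bounded $\rho$. The second is to sum the squared residuals over a best-fitting part of the sample. In this paper we ask how far the first remedy, or any other change of $\rho$, $w$ and $C$, can go.

For estimation the corresponding question has an encouraging answer. Generalized M-estimators with monotone scores have a breakdown point that tends to zero as $p$ grows (Maronna, Bustos and Yohai (1979)). But slowly growing losses do much better. Mizera and Müller (1999) showed this for fixed designs. He, Simpson and Wang (2000) obtained breakdown points that do not depend on the dimension by applying such losses to weighted residuals.

For selection, bounded losses are used by Müller and Welsh (2005) and recently by Huang, Muller and Tarr (2026). Their consistency results hold under regularity conditions, not throughout a gross error neighborhood. Werner (2023) defines a breakdown point of variable selection by the loss of all relevant variables, and Thompson (2022) computes the breakdown point of the objective value of trimmed subset selection. We know of no earlier result on the best performance attainable over all losses and penalties in (1.1).

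We use the following framework. Let $P_\beta$ be the distribution of $(x,y)$ when

$$y=x^t\beta+e,\qquad x\sim N(0,I_p),\quad e\sim N(0,1)\ \text{independent of }x. \tag{1.2}$$

The observations are i.i.d. from $(1-\varepsilon)P_\beta+\varepsilon Q$, where $0<\varepsilon<1/2$ and $Q$ is arbitrary. Every subset $\alpha$ of $\{1,\dots,p\}$ is a candidate, including the empty one. Its size is $p_\alpha$, and $V_\alpha$ is the space of vectors vanishing outside $\alpha$. The signal-to-noise ratio $\delta$ enters through

$$\mathcal B_\delta=\{\beta:\ \beta_j=0\text{ or }|\beta_j|\ge\delta\text{ for each }j\}.$$

We show that the encouraging answer does not carry over to selection with a fixed loss and a non-random penalty. For fixed $\delta$, convex losses tolerate a contamination of order $p^{-1/2}$ at most. The best loss raises this to $p^{-1/3+o(1)}$ and no further. To tolerate a fixed percentage of outliers, $\delta$ must grow faster than every power of $p$. These limits belong to the form (1.1), since the second remedy works with a $\delta$ that does not depend on $p$.

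Section 2 specifies the class of criteria, and section 3 constructs an optimal member of it. The main theorems are in section 4. Section 5 treats convex losses and trimming. All proofs are collected in the appendix.

## 2 The Criteria and the Signal They Require

We consider the selection of $\alpha$ by minimizing

$$\inf_{b\in V_\alpha}\sum_{i=1}^n\rho(x_i,y_i-x_i^tb)+C(n,\alpha) \tag{2.1}$$

under the following conditions.

**(A.1).** $\rho:\mathcal R^p\times\mathcal R\to[0,\infty)$ is measurable. For each $x$, the function $\rho(x,\cdot)$ is continuous, even and nondecreasing on $[0,\infty)$, with $\rho(x,0)=0$.

**(A.2).** $R(u)=E\rho(x,e-x^tu)$ is finite for every $u\in\mathcal R^p$, with $x$ and $e$ as in (1.2).

**(A.3).** The penalties $C(n,\alpha)$ are non-random real numbers, and $\rho$ does not depend on $n$ or on the sample.

This covers weights of the Mallows, Schweppe and Hill–Ryan types, combined with convex or bounded losses. The penalty can be of any order in $n$ and need not be a function of $p_\alpha$. Both $\rho$ and $C$ may be tuned to $p$, $\varepsilon$, $\delta$ and the true error scale.

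A criterion is called *$(\varepsilon,\delta)$-consistent* if, for every $\beta\in\mathcal B_\delta$ and every $Q$, the support of $\beta$ is its unique minimizer with probability tending to one as $n\to\infty$. This property is preserved when $\varepsilon$ is decreased or $\delta$ is increased. Among the criteria (2.1) satisfying (A.1)–(A.3), define

$$\delta^*(p,\varepsilon)=\inf\{\delta:\text{ some criterion is }(\varepsilon,\delta)\text{-consistent}\},$$

$$\varepsilon^*(p,\delta)=\sup\{\varepsilon:\text{ some criterion is }(\varepsilon,\delta)\text{-consistent}\}.$$

Thus $\delta^*$ is the signal required by the best criterion, and $\varepsilon^*$ is the best breakdown point of selection. Throughout we write

$$\eta=\frac{\varepsilon}{1-\varepsilon},\qquad \ell=\log p,$$

and $\|\cdot\|$ is the Euclidean norm.

## 3 Choice of $\rho$ and $w(x)$

The criterion which attains our bounds has exactly the form (1.1), with $\sigma=1$. Its weights are

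$$w(x)=\min(1,\ell/\|x\|_\infty). \tag{3.1}$$

The maximum norm limits what an outlier can gain from a few additional variables.

Put $D=\ell^2\sqrt p$ and $K=\min\{D,(1-3/\ell)/\eta\}$, with $p$ so large that $K>1$. Let $g(h)=h$ for $0\le h\le1$, and

$$g(h)=K^j\min(h/D^j,K)\qquad\text{for }D^j\le h\le D^{j+1},\ j=0,1,\dots$$

So $g$ follows the absolute value up to height $K$, is flat up to $h=D$, and repeats this shape on larger and larger scales. We take

$$\rho(x,r)=\rho_*(w(x)r),\qquad \rho_*(r)=\min\{g(|r|),p^2\},\qquad C(n,\alpha)=(1-\varepsilon)n\lambda p_\alpha, \tag{3.2}$$

where $\lambda$ is specified in the theorems. The function $\rho_*$ is bounded, and $\rho_*(h)/h$ is nonincreasing for $h>0$, so that $\rho_*$ is subadditive. Therefore

$$|\rho_*(r)-\rho_*(r')|\le\rho_*(r-r')\le|r-r'|,\qquad \rho_*(Dh)\le K\rho_*(h)\quad(h\ge1). \tag{3.3}$$

The use of slow growth to prevent breakdown is taken from Mizera and Müller (1999) and He, Simpson and Wang (2000). Selection adds an opposite demand, because the loss must grow fast enough to pay the penalty for all relevant variables.

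## 4 Asymptotic Properties

Both theorems refer to model (1.2) and to the class of criteria in section 2.

**Theorem 4.1** *Let $m\ge1$ be an integer, fix $\theta\in(m,m+1)$, and let $\varepsilon=p^{-1/\theta}$. Then for all sufficiently large $p$,*

$$(\log p)^{-4m-3}\ \le\ \frac{\delta^*(p,\varepsilon)}{\eta^m\,p^{(m-1)/2}}\ \le\ (\log p)^{2m+4}. \tag{4.1}$$

*The upper bound is attained by (3.2) with $\lambda=4\ell^5\eta^2$.*

**Theorem 4.2** *Fix $\varepsilon\in(0,1/2)$. Then as $p\to\infty$,*

$$\log\delta^*(p,\varepsilon)=\frac{(\log p)^2}{2\log\{(1-\varepsilon)/\varepsilon\}}+O(\log p\,\log\log p). \tag{4.2}$$

*The upper bound is attained by (3.2) with $\lambda=2$.*

In both upper bounds the true model is selected almost surely for all large $n$. Table 1 lists the first cases of (4.1). The exponent of $p$ in $\delta^*$ is continuous at $\theta=2$, but it jumps at every integer $\theta\ge3$. At $\theta=3$ it jumps from $-1/6$ to $0$.

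Table 1: *Required Signal, up to Logarithmic Factors, for $\varepsilon=p^{-1/\theta}$*

| $\theta$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
|---|---|---|---|---|
| $\delta^*$ | $\varepsilon$ | $\varepsilon^2p^{1/2}$ | $\varepsilon^3p$ | $\varepsilon^4p^{3/2}$ |

Thus $\delta^*\to0$ for $2<\theta<3$ and $\delta^*\to\infty$ for $3<\theta<4$. Moreover the exponent $(m-1)/2-m/\theta$ is unbounded as $\theta$ grows. Monotonicity in $\varepsilon$ now gives the following.

**Corollary 4.1** *For every fixed $\delta>0$, $\varepsilon^*(p,\delta)=p^{-1/3+o(1)}$. For every fixed $\kappa>0$, $\varepsilon^*(p,p^\kappa)$ is eventually bounded by a negative power of $p$.*

We describe informally where the lower bounds come from. Choose the units so that the penalty is about one per variable. Consider two outliers which agree in the variables of the true model, differ in $k$ superfluous variables, and have responses $2h$ apart. The true model must leave one of them with a residual of size at least $h$. The larger model fits both by coefficients of norm about $h/\sqrt k$. On the good data this perturbation is hidden in the noise, and its cost is of second order. Optimizing over $k$ shows that the loss at the noise level is at most about $\eta^{-2}$.

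A third outlier can raise the noise level. If the loss grows by more than a factor $1/\eta$ between the scales $t$ and $\sqrt p\,t$, this outlier drags the fit of the true model a distance of about $t$ or more. The pair can then be used again at scale $t$. Hence, above the level $\eta^{-2}$, each factor $1/\eta$ in the loss costs a factor $\sqrt p$ in the residual. Yet the full model can beat the empty one only if the loss reaches $p$ at residuals of size $\delta\sqrt p$.

Most of the work in the proof comes from the arbitrary dependence of $\rho$ on $x$, which could be used to obstruct the perturbation at particular fits. We deal with this by placing the third outlier at random.

## 5 Robustness of Convex and Trimmed Procedures

Two elementary results put the theorems in perspective. The first is the counterpart for selection of the classical bound of Maronna, Bustos and Yohai (1979).

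**Proposition 5.1** *Assume (A.1)–(A.3), and let $\rho(x,\cdot)$ be convex for every $x$. If (2.1) is $(\varepsilon,\delta)$-consistent for some $\delta$, then $\eta\le3/\sqrt p$.*

So leaving the convex losses does help, from $p^{-1/2}$ to $p^{-1/3+o(1)}$.

The second remedy of Qian and Künsch is a penalized version of least trimmed squares (Rousseeuw (1984)). Constrained versions of it are studied by Thompson (2022) and Insolia, Kenney, Chiaromonte and Felici (2022). We include the next statement only for comparison.

**Proposition 5.2** *Let $\varepsilon<\gamma<1-\varepsilon$ and $\zeta=(\gamma-\varepsilon)/2$. Replace the sum in (2.1) by the sum of the $\lceil\gamma n\rceil$ smallest squared residuals, and take $C(n,\alpha)=2np_\alpha$. For every $p$, this criterion is $(\varepsilon,\delta)$-consistent with $\delta=2\zeta^{-3/2}$.*

## 6 Conclusion

In the normal model (1.2), the two remedies proposed by Qian and Künsch have very different potential. With a fixed loss, the best breakdown point of selection at a fixed signal is $p^{-1/3+o(1)}$, whatever fixed weights and non-random penalty are used. With trimming, any fraction below one half is tolerated at a signal free of the dimension.

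The lower bounds use true models with a number of variables proportional to $p$. They do not address searches restricted to very small models. As in the consistency theorems of Qian and Künsch, the weights and the scale are fixed. Criteria which estimate them from the contaminated sample, or which add a bootstrap term, are not covered.

## Appendix: Proofs

Since $e$ is symmetric and unimodal, (A.1) gives $R(u)=R(-u)\ge R(0)$. For a finitely supported measure $\nu$ on $\mathcal R^p\times\mathcal R$ with total mass at most $\eta$, define

$$F_\nu(u)=R(u)+\int\rho(z,r-z^tu)\,\nu(dz,dr).$$

Write $R^N$ for the function $R$ computed with $\min(\rho,N)$ in place of $\rho$. The first lemma turns consistency into inequalities for $F_\nu$.

**Lemma A.1** *Assume (A.1)–(A.3) and $(\varepsilon,\delta)$-consistency. Then there are real numbers $c(\alpha)$, with $c(\emptyset)=0$, such that*

$$\inf_{V_\alpha}F_\nu+c(\alpha)\le\inf_{b\in V_{\alpha'}}F_\nu(b-\beta)+c(\alpha') \tag{a.1}$$

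*for every such $\nu$, every $\beta\in\mathcal B_\delta$ with support $\alpha$, and every $\alpha'$.*

**Proof:** Mass added at $(0,0)$ does not change $F_\nu$, so let $\nu$ have mass $\eta$. Let $Q$ be the image of $\nu/\eta$ under $(z,r)\mapsto(z,z^t\beta+r)$. Denote by $F_n(u)$ the sum in (2.1) at $b=\beta+u$, divided by $(1-\varepsilon)n$. We show that $\inf_UF_n\to\inf_UF_\nu$ a.s. for each affine subspace $U$. The upper bound follows from the strong law.

For the lower bound, note that for $s\ge0$ the inequality $\rho(x,e-x^tu)>s$ is equivalent to $|e-x^tu|>\tau(x,s)$, for some function $\tau$ with values in $[0,\infty]$. Hence the functions $\min\{\rho(x,e-x^tu),N\}$ form a bounded VC-subgraph class. Their empirical means converge to $R^N(u)$ uniformly in $u$, a.s. (van der Vaart and Wellner (1996), sections 2.4 and 2.6).

Both $R$ and $R^N$ are continuous, because on a cube the integrand is dominated by the sum of its values at the vertices. As $\|u\|\to\infty$ they tend to $E\rho(x,\infty)$ and $E\min\{\rho(x,\infty),N\}$. Fix $K_0>\inf_UF_\nu$. By Dini's theorem on the one-point compactification of $\mathcal R^p$, $\min(R^N,K_0)$ increases uniformly to $\min(R,K_0)$. The relative frequencies of the good observations and of the finitely many outlier positions converge. Together these facts give $\liminf\inf_UF_n\ge\inf_UF_\nu$.

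Put $c_n(\alpha)=\{C(n,\alpha)-C(n,\emptyset)\}/\{(1-\varepsilon)n\}$. Consistency with $\nu=0$, under the parameters $0$ and $\beta$, shows that all limit points of $c_n(\alpha)$ lie in $[0,R(\beta)-R(0)]$. Take a subsequence along which every $c_n(\alpha)$ converges, and call the limits $c(\alpha)$. Consistency along this subsequence gives (a.1). $\square$

**A global bound on the loss.** Let $u\in\mathcal B_\delta$ have support $\alpha$. Apply (a.1) with true parameter $0$ and competitor $\alpha$, and then with true parameter $-u$ and competitor $\emptyset$. This gives

$$F_\nu(0)\le\inf_{V_\alpha}F_\nu+c(\alpha)\le F_\nu(u).$$

When $\nu$ is a single atom of mass $\eta$, it follows that

$$\eta\{\rho(z,r)-\rho(z,r-z^tu)\}\le R(u)-R(0)\qquad\text{for all }z,\ r\text{ and }u\in\mathcal B_\delta. \tag{a.2}$$

Let $M=\max\{R(u)-R(0):u\in\{-\delta,\delta\}^p\}$. Use (a.2) repeatedly with $u=\delta\,\mathrm{sgn}(z)$, where the sign is taken coordinatewise and $\mathrm{sgn}(0)=1$. We obtain

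$$\rho(z,r)\le\frac M\eta\Big(1+\frac{|r|}{\delta\|z\|_1}\Big)\qquad(z\ne0). \tag{a.3}$$

We have $M>0$. Otherwise, with $Q$ the point mass at $(0,0)$, all fitting errors would vanish a.s. for every $\beta$, which contradicts consistency. Also, (a.1) with $\nu=0$ shows that $c(\alpha)$ is nondecreasing in $\alpha$ and that $0\le c(\alpha)\le M$.

**Conventions for Lemmas A.2–A.5.** We fix an $(\varepsilon,\delta)$-consistent criterion and multiply it by a constant so that $M=p$. We assume

$$\eta\ge p^{-1/2},\qquad 1/p\le\delta\le\exp(\ell^3/2),$$

and that $p$ exceeds a sufficiently large absolute constant. The symbol $\lesssim$ denotes an inequality up to an absolute constant. Put $L=\ell^3$ and $q=\exp(-\ell^4)$. The size of the loss at scale $t$ is measured by its mean and by an upper quantile:

$$a(t)=E\rho(x,t),\qquad A(t)=\sup\{y\ge0:P(\rho(x,t)\ge y)\ge q\}.$$

Both are finite and nondecreasing in $t$, and $P(\rho(x,t)\ge A(t))\ge q\ge P(\rho(x,t)>A(t))$.

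Let $1\le t\le\exp(\ell^3)$ and $\|u\|\le t$. By (a.3) and $E\|x\|^{-4}\le1$, the variables $\rho(x,t)$ and $\rho(x,e-x^tu)$ have $L^2$-norms $\lesssim p^3\exp(\ell^3)$. So an event of probability at most $2q$ contributes at most $1$ to either mean. Moreover $P(|e-x^tu|>Lt)\le q$. Therefore

$$a(t)\le A(t)+1,\qquad R(u)\le a(Lt)+1,\qquad R(u)\le R^{A(Lt)}(u)+1. \tag{a.4}$$

For any $v\neq0$ we have $P(|e-x^tv|<t)\le t/\|v\|$, and the same argument gives

$$R(v)\ge a(t)-tA(t)/\|v\|-1. \tag{a.5}$$

Finally, $M=p$ and (a.4) imply

$$a\big(L\max(1,\delta\sqrt p)\big)\ge p-1. \tag{a.6}$$

The lower bounds will follow from (a.6) once the growth of $a$ is controlled. The next lemma constructs the pair of outliers. Put $\eta_1=\eta(1-1/\ell)$.

**Lemma A.2** *There is a coordinate subspace $V$ of dimension at least $p/3$ with the following property. For every $h>0$ and every integer $k\in[L^2,p/3]$ there is a vector $\omega$ with $\|\omega\|\le2h/\sqrt k$ such that*

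$$\frac{\eta}{2\ell}A(h)\le4k+F_{\nu_0}(v\pm\omega)-\inf_VF_{\nu_0} \tag{a.7}$$

*for both signs, all $v\in V$, and all finitely supported $\nu_0$ of mass at most $\eta_1$.*

**Proof:** Write $c_j=c(\{1,\dots,j\})$, and let $i$ maximize $c_j-4j$ over $\lceil p/3\rceil\le j\le p$. Since $0\le c_j\le p$, we have $i\le\lceil p/3\rceil+p/4\le2p/3$. Also $c_{i+k}-c_i\le4k$ for all $k\le p/3$. Let $V$ and $V'$ be the spans of the first $i$ and the first $i+k$ coordinates. By (a.1),

$$\inf_VF_\nu\le\inf_{V'}F_\nu+4k\qquad\text{for every }\nu. \tag{a.8}$$

Take standard normal vectors $z,z'$ which share their first $i$ coordinates and are otherwise independent. By Jensen's inequality, both satisfy $\rho(\cdot,h)\ge A(h)$ with probability at least $q^2$. Let $d$ be the projection of $z-z'$ on $V'$. Then $\|d\|^2/2$ is $\chi^2_k$, so $P(\|d\|^2<k)\le\exp(-k/16)<q^2$. We can therefore fix $z,z'$ with both losses at least $A(h)$ and with $\|d\|^2\ge k$. Set $\omega=2hd/\|d\|^2$.

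Form $\nu$ by adding to $\nu_0$ the atoms $(z,z^t(v\pm\omega))$ and $(z',z'^t(v\pm\omega))$, each with mass $\eta/(2\ell)$. Their residuals vanish at $v\pm\omega\in V'$. At any $u\in V$ their residuals differ by $2h$, so one of the two losses is at least $A(h)$. Now (a.8) gives (a.7). $\square$

We next bound the cost of the perturbation $\omega$ at a random fit. The second moment calculation is the one familiar from Kaufman's (1968) proof of the projection theorem.

**Lemma A.3** *Let $T\ge1$ and $1\le t_1\le\exp(\ell^3)/2$. Let $v$ be a random vector with $\|v\|\le t_1$, and suppose that an independent copy $v'$ satisfies $P(\|v-v'\|\le T/4)\le T^{-4}$. Then for every fixed $\omega$ with $\|\omega\|\le t_1$,*

$$E\{R(v+\omega)+R(v-\omega)-2R(v)\}\lesssim1+A(2Lt_1)\|\omega\|^2/T^2.$$

**Proof:** Take $v$ independent of $(x,e)$. Given $x$, let $f_x$ be the density of $e-x^tv$, and let $\phi_x$ be the characteristic function of $x^tv$. Then

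$$E|\phi_x(\xi)|^2=E\exp(-\xi^2\|v-v'\|^2/2)\le\exp(-\xi^2T^2/32)+T^{-4}.$$

By Fourier inversion and Minkowski's inequality,

$$(E\|f_x'\|_\infty^2)^{1/2}\le\frac1{2\pi}\int|\xi|\exp(-\xi^2/2)\{\exp(-\xi^2T^2/64)+T^{-2}\}\,d\xi\lesssim T^{-2}.$$

Put $B=A(2Lt_1)$. By (a.4) and $R\ge R^B$, we may replace $R$ by $R^B$ at an additive cost of $2$. Now

$$\min\{\rho(x,r),B\}=\int_0^BI(\rho(x,r)>s)\,ds,$$

and each set $\{r:\rho(x,r)>s\}$ is the complement of an interval. The second difference, with step $x^t\omega$, of the $f_x$-probability of an interval is at most $2(x^t\omega)^2\|f_x'\|_\infty$ in absolute value. So the expected second difference of $R^B$ is at most $2BE\{(x^t\omega)^2\|f_x'\|_\infty\}$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Lemma A.4**

*(i) If $L\le h\le\exp(\ell^3)$, then $\eta A(h)\lesssim\ell\{\ell^6+a(h)\}$.*

*(ii) If $h\ge1$ and $\ell^6(h/\eta+h^2)\le p/4$, then $a(h)\le A(h)+1\lesssim\ell^7(h/\eta^2+h^2/\eta)$.*

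**Proof:** We use (a.7) with $\nu_0=0$ and $v=0$. For (i) take $k=\lceil4L^2\rceil$. Then $\|\omega\|\le h/L$, and $R(\omega)\le a(h)+1$ by (a.4).

For (ii), average (a.7) over the two signs and apply Lemma A.3 with $v=0$ and $T=t_1=1$. This gives

$$\eta A(h)\lesssim\ell k+\ell A(2L)h^2/k\qquad\text{for }\max(L^2,4h^2)\le k\le p/3.$$

First take $h=2L$ and $k=\lceil\ell^8/\eta\rceil$. The last term is then $\lesssim\eta A(2L)/\ell$ and can be absorbed on the left. Hence $A(2L)\lesssim\ell^9/\eta^2$. For general $h$, insert this bound and take $k=\lceil\ell^6(h/\eta+h^2)\rceil$. $\square$

The following lemma is the main step, and it is where the third outlier is used.

**Lemma A.5** *If $\eta^3p\ge\ell^{21}$ and $\ell^4\le s\le\exp(\ell^3/2)$, then*

$$a(\sqrt p\,s/\ell^4)\le\frac{1+4/\ell}{\eta}\max\{a(s),\ \ell^{15}/\eta^2\}. \tag{a.9}$$

**Proof:** Denote the maximum by $a_0$, and suppose that (a.9) fails.

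*Step 1: a scale at which the loss increases.* Let $J$ be the first index with $a(2^Js)>(1+1/\ell)a_0$. Then $1\le J\le\ell$. Hence some $t=2^js$ with $0\le j<J$ satisfies $s\le t\le\sqrt p\,s$ and

$$a(t)\le(1+1/\ell)a_0,\qquad\Delta:=a(2t)-a(t)\ge a_0/\ell^2\ge\ell^{13}/\eta^2. \tag{a.10}$$

In particular $a(2t)\le3\ell^2\Delta$. Put $\kappa=A(2t)/\Delta$. By (a.4) and Lemma A.4(i),

$$1/2\le\kappa\lesssim\ell^3/\eta. \tag{a.11}$$

Define

$$T=t/(6L),\qquad H=\sqrt p\,T,\qquad t_1=4\kappa t,\qquad B=A(2Lt_1).$$

The scales $T$, $H$ and $2Lt_1$ lie in $[1,\exp(\ell^3)]$, and $H\ge\sqrt p\,s/\ell^4$.

*Step 2: an outlier which moves the fit.* Let $z_V$ denote the projection of $z$ on $V$. Draw $z$ from $N(0,I_p)$ conditioned on

$$\rho(z,H)\ge A(H),\qquad\|z_V\|\ge\sqrt p/2,\qquad\|z\|\le2\sqrt p.$$

The last two conditions fail with probability exponentially small in $p$, so this event has probability at least $q/2$. Independently, draw $r$ uniformly from $[2H,3H]$.

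Write $F_{z,r}$ for $F_\nu$ when $\nu$ is an atom of mass $\eta_1$ at $(z,r)$, and let $G(z,r)=\inf_VF_{z,r}\ge0$. The vector $rz_V/\|z_V\|^2\in V$ fits this atom exactly and has norm at most $6T=t/L$. Thus by (a.4),

$$G(z,r)\le a(t)+1\qquad(2H\le r\le3H). \tag{a.12}$$

Since $F_{z,r}$ is continuous, we can choose $v=v(z,r)$ measurably from a countable dense subset of $V$ so that

$$F_{z,r}(v)\le G(z,r)+1\le a(t)+2.$$

We claim that

$$z^tv>H,\qquad\|v\|\le t_1. \tag{a.13}$$

Indeed, (a.4) and the failure of (a.9) give

$$\eta_1\rho(z,H)\ge\eta_1a(H)-1>(1+2/\ell)a_0-1>a(t)+2.$$

So $|r-z^tv|<H$, which proves the first claim. Next, (a.5) at scale $2t$ and $R(v)\le a(t)+2$ give $2tA(2t)/\|v\|\ge\Delta-3\ge\Delta/2$. This proves the second.

Let $v'$ be a copy of $v$ independent of $(z,r)$. If $\|v-v'\|\le T/4$, then $z^tv'>H/2$ by (a.13) and $\|z\|\le2\sqrt p$. The density of $z$ relative to $N(0,I_p)$ is at most $2/q$. By (a.11) and the assumption on $\eta$, we have $H/t_1\gtrsim\eta\sqrt p/\ell^6\ge\ell p^{1/6}$. Hence

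$$P(\|v-v'\|\le T/4)\le\frac2q\exp\Big(-\frac{H^2}{8t_1^2}\Big)\le\exp(-p^{1/4})\le T^{-4},$$

and Lemma A.3 applies to $v$.

*Step 3: adding the pair.* Let $t\le h\le2Lt_1$ and $16L^2\le k\le p/3$. The vector $\omega$ of Lemma A.2 does not depend on $(z,r)$, and $\|\omega\|\le2h/\sqrt k\le t_1$. Apply (a.7) with $\nu_0$ the atom of mass $\eta_1$ at $(z,r\pm z^t\omega)$. Its residual at $v\pm\omega$ is $r-z^tv$. Therefore

$$\frac\eta{2\ell}A(h)\le4k+1+\{R(v\pm\omega)-R(v)\}+\{G(z,r)-G(z,r\pm z^t\omega)\}.$$

We average over the two signs and over $(z,r)$. By Lemma A.3, the first brace contributes $\lesssim1+\ell^6Bh^2/(kt^2)$.

For the second brace, a shift by $\pm z^t\omega$ uncovers a part of $[2H,3H]$ of length at most $|z^t\omega|$. By (a.12) and $G\ge0$, the mean of this brace is at most $\{a(t)+1\}E|z^t\omega|/H$. The density bound for $z$ gives $E|z^t\omega|\le2L\|\omega\|$. Also $a(t)+1\le B+2\lesssim B$, because $B\ge A(2t)\ge\Delta/2$. So the second brace contributes

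$$\lesssim\frac{\ell^6Bh}{t\sqrt{kp}}\le\frac{\ell^6Bh^2}{kt^2}.$$

We have shown that

$$\eta A(h)\lesssim\ell k+\frac{\ell^7Bh^2}{kt^2}. \tag{a.14}$$

*Step 4: two applications of (a.14).* First take $h=2Lt_1=8L\kappa t$ and $k=\lceil\ell^{14}\kappa^2/\eta\rceil$. This $k$ is admissible, since $k\lesssim\ell^{20}/\eta^3\le p/\ell$ by (a.11). The left side is $\eta B$, and the last term is $\lesssim\eta B/\ell$. Hence

$$B\lesssim\ell^{15}\kappa^2/\eta^2.$$

Now take $h=2t$ and $k=\lceil\ell^{11}\kappa/\eta\rceil$, which is also admissible. With the bound on $B$, (a.14) becomes $\eta\kappa\Delta\lesssim\ell^{12}\kappa/\eta$. Thus $\Delta\lesssim\ell^{12}/\eta^2$, which contradicts (a.10) for large $p$. $\square$

**Proof of the lower bounds in Theorems 4.1 and 4.2:** The case $m=1$ follows from the standard two-point argument for gross error neighborhoods (see Chen, Gao and Ren (2018)). For $\beta=(\delta,0,\dots,0)^t$, the total variation distance between $P_0$ and $P_\beta$ is at most $\delta E|x_1|/\sqrt{2\pi}=\delta/\pi$. If $\delta\le\pi\eta$, the measure $(1-\varepsilon)\max(P_0,P_\beta)$ has mass at most one. The two neighborhoods then share a distribution, so $\delta^*\ge\pi\eta$.

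In the other cases, consider any $(\varepsilon,\delta)$-consistent criterion. The bounds derived below lie strictly between $1/p$ and $\exp(\ell^3/2)$ for large $p$. Since $\delta$ can be increased, we may assume that it lies in this range. The conventions of the lemmas then hold.

Given $s_0$, put $s_j=s_0(\sqrt p/\ell^4)^j$. As long as Lemma A.5 applies, induction gives

$$a(s_j)\le\{(1+4/\ell)/\eta\}^j\max\{a(s_0),\ell^{15}/\eta^2\}. \tag{a.15}$$

If $s_j\ge L$ and $a(s_j)<p-1$, then (a.6) yields $\delta>s_j/(L\sqrt p)$.

For Theorem 4.1 with $m\ge2$, take $s_0=p\eta^m/\ell^8$ and $j=m-2$. Since $m<\theta<m+1$, we have $\ell^8\le s_0\le1/\eta$ for large $p$. Lemma A.4(ii) applies because $\theta>2$. It shows that the maximum in (a.15) is $\lesssim\ell^7s_0/\eta^2=p\eta^{m-2}/\ell$. Lemma A.5 is needed only if $m\ge3$, and then $\eta^3p\ge\ell^{21}$ for large $p$. Thus $a(s_{m-2})\lesssim2^mp/\ell$, which is eventually below $p-1$, and

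$$\delta>\frac{s_{m-2}}{L\sqrt p}=\ell^{-4m-3}\eta^mp^{(m-1)/2}.$$

For Theorem 4.2, take $s_0=\ell^4$ and $j=\lfloor(\ell-17\log\ell)/\log(1/\eta)\rfloor$. All the scales involved are $\exp\{O(\ell^2)\}$, so Lemma A.5 applies. By Lemma A.4(ii), the maximum in (a.15) is at most $\ell^{16}$ for large $p$. Therefore

$$a(s_j)\le\exp\{4/\log(1/\eta)\}\,p/\ell<p-1.$$

It follows that

$$\log\delta\ge j(\ell/2-4\log\ell)-\ell/2=\frac{\ell^2}{2\log(1/\eta)}-O(\ell\log\ell).\qquad\square$$

**Proof of the upper bounds in Theorems 4.1 and 4.2:** From here on $R$ refers to the loss (3.2), without any rescaling. Let $Q$ be arbitrary, and define $F_n$ as in the proof of Lemma A.1. The loss is bounded, so the uniform law of large numbers used there applies to the good observations. For the outliers we use (3.3) and $w(x)|x^tu|\le\ell\|u\|_1$. Almost surely, uniformly in $u$ and $u'$,

$$F_n(u)-F_n(u')\ge\Psi(u,u')-o(1),\qquad\Psi(u,u')=R(u)-R(u')-\eta\rho_*(\ell\|u-u'\|_1).$$

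Let $\beta\in\mathcal B_\delta$ have support $\alpha$. Let $\alpha'\ne\alpha$ omit $k_-$ variables of $\alpha$ and contain $k_+$ others. It suffices to find, for each $u=b-\beta$ with $b\in V_{\alpha'}$, some $u'\in V_\alpha$ such that

$$\Psi(u,u')+\lambda(k_+-k_-)\ge\lambda/2. \tag{a.16}$$

Note that $\|u\|\ge\delta\sqrt{k_-}$.

With probability at least $1-2/\ell$ we have $w(x)=1$ and $|e-x^tu|\ge\|u\|/\ell$. Hence $R(u)\ge(1-2/\ell)\rho_*(\|u\|/\ell)$. Also $R(0)\le1$, $\ell\|u\|_1\le D\|u\|/\ell$ and $\eta K\le1-3/\ell$. By (3.3),

$$\Psi(u,0)\ge\ell^{-1}\rho_*(\|u\|/\ell)-1\qquad\text{for }\|u\|\ge\ell. \tag{a.17}$$

*Theorem 4.2.* Here $\lambda=2$, and we take $u'=0$. For $\|u\|<\ell$ we have $\Psi(u,0)\ge-\eta\rho_*(D)\ge-1$. Together with (a.17), this gives $\Psi(u,0)\ge-1$ for all $u$, which proves (a.16) when $k_-=0$.

Let $j$ be the least integer with $K^j\ge\ell(2p+2)$, and put $\delta=\ell D^j$. If $k_-\ge1$, then (a.17) gives $\Psi(u,0)\ge2p+1$, and (a.16) holds again. Finally $j=\ell/\log(1/\eta)+O(\log\ell)$, so $\log\delta$ has the form (4.2).

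*Theorem 4.1.* Here $\lambda=4\ell^5\eta^2$ and $\delta=\ell^{2m+4}\eta^mp^{(m-1)/2}$. For large $p$ we have $K\ge\ell^2$ and $\delta\ge7\ell^4\eta$. We first check that

$$\rho_*(\delta\sqrt k/\ell)\ge4\ell\lambda k\qquad(0\le k\le p). \tag{a.18}$$

The right side is less than $p^2$, so $\rho_*$ can be replaced by $g$. If $m=1$, then $K=D$ and $g(h)=h$. In this case (a.18) holds because $\eta\sqrt p$ tends to zero like a power of $p$.

If $m\ge2$, then $K=(1-3/\ell)/\eta$, and $4\ell\lambda p\le K^{m-1}$ because $\theta<m+1$. Since $g(h)/h$ is nonincreasing and $g(KD^{m-2})=K^{m-1}$, we have $g(y(D/K)^{m-2})\ge y$ for $0\le y\le K^{m-1}$. So (a.18) holds as soon as

$$\delta\ge4\ell^2\lambda\sqrt p\,(D/K)^{m-2}.$$

As $D/K\le2\ell^2\eta\sqrt p$, the right side is at most $2^{m+2}\delta/\ell$. This proves (a.18).

If $\|u\|\ge\ell^3$, take $u'=0$. Then $\rho_*(\|u\|/\ell)\ge\ell^2$, and (a.17) and (a.18) give

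$$\Psi(u,0)\ge\rho_*(\|u\|/\ell)/(2\ell)\ge2\lambda k_-.$$

This implies (a.16).

If $\|u\|<\ell^3$, the loss is at most $|e-x^tu|$, with equality unless $\|x\|_\infty>\ell$ or $|e-x^tu|>K$. These events have probability smaller than any power of $1/p$. So, uniformly on this ball,

$$\big|R(u)-\{2(1+\|u\|^2)/\pi\}^{1/2}\big|\le\eta^2.$$

Let $u'$ agree with $u$ on $\alpha\cap\alpha'$ and vanish elsewhere. Then $u-u'$ is orthogonal to $u'$ and has at most $k=k_++k_-$ non-zero coordinates. Its norm $t$ is at least $\delta\sqrt{k_-}$. Hence

$$\Psi(u,u')\ge\frac{t^2}{3\ell^3}-2\eta^2-\eta\ell\sqrt k\,t\ge\frac{t^2}{6\ell^3}-\frac{\lambda k}2\ge2\lambda k_--\frac{\lambda k}2.$$

The left side of (a.16) is therefore at least $\lambda k/2\ge\lambda/2$. $\square$

**Proof of Proposition 5.1:** Let $\Lambda(z)=\lim_{r\to\infty}\rho(z,r)/r$, which is the Lipschitz constant of $\rho(z,\cdot)$. By (a.3) and $M>0$, the number $\Lambda_0=\sup_{z\ne0}\Lambda(z)\|z\|_1$ is finite and positive. In (a.2) take $u=t\,\mathrm{sgn}(z)$ and $r=t\|z\|_1$, divide by $t$, and let $t\to\infty$. This gives

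$$\eta\Lambda(z)\|z\|_1\le E\{\Lambda(x)|x^t\mathrm{sgn}(z)|\}\le\Lambda_0\{E(\|x\|^2/\|x\|_1^2)\}^{1/2}.$$

The ratio inside the last expectation is at most one. By Chebyshev's inequality, $P(\|x\|_1<p/2)\le5/p$. So the expectation is at most $4/p+5/p$. Taking the supremum over $z$ completes the proof. $\square$

**Proof of Proposition 5.2:** The following statements hold almost surely for all large $n$. There are more than $\lceil\gamma n\rceil$ good observations, and their squared errors sum to at most $n$. So the true model has a trimmed sum of at most $n$.

Any $\lceil\gamma n\rceil$ observations include at least $(2\zeta-o(1))n$ good ones. By the Glivenko–Cantelli theorem for slabs, at most $(0.8\zeta+o(1))n$ good observations satisfy $|e-x^tu|<\zeta\|u\|$, uniformly in $u$. The trimmed sum at $\beta+u$ is thus at least $\zeta^3\|u\|^2n$.

For a model $\alpha'\neq\alpha$, with $k_\pm$ as above, this is at least $4k_-n$. Its criterion value exceeds that of the true model by at least $n(4k_--1+2k_+-2k_-)\ge n$. $\square$
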